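# A SHARP CAPACITY LAW FOR THE ASSOCIATIVE MEMORY OF A SINGLE ATTENTION HEAD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An attention head of dimension $d$ with random spherical representations is known to store $\Omega(d^2/\log d)$ associations, and an optimal linear associative memory stores $T$ associations up to the threshold $d^2=2T\log T$. We determine the capacity of a sparsely attending head to leading order and show that it can exceed the linear threshold. Let the sequences have length $S$, let the vocabulary have size $N$, and let the head concentrate on $k$ of $K$ admissible positions in each sequence. For fixed $k$ and polynomial $S,N$, storage has a sharp threshold at the largest $T$ satisfying
$$\varphi\Big(\frac{2kT\log S}{d^2}\Big)+\varphi\Big(\frac{2T\log N}{d^2}\Big)\le\frac{2kT\log K}{d^2},\qquad \varphi(x)=(x-1-\log x)\mathbf 1_{x>1}.$$
The converse covers all real query-key and value-output matrices. With one designated position, the capacity is asymptotic to $d^2/(2\log\max\{S,N\})$. When the head chooses the position and $S=N$, it is larger by a factor of about $5.36$. With a slowly growing number of attended positions, one head stores $\Omega(d^2\log\log d/\log d)$ associations.

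## 1 INTRODUCTION

An attention head recalls in two stages: a query-key matrix finds a position, and a value-output matrix turns its content into a token. Anonymous (2027), which we call the source paper, studies this mechanism with an independent spherical representation for each sequence-position pair. Its main theorem shows that two sums of outer products store $T=\Omega(d^2/\log d)$ associations, each through a designated position. It gives no constant and leaves matching upper bounds open.

For a single matrix, the exact answer is now known. Barnfield et al. (2026) prove that $d^2=2T\log T$ is the threshold for an optimal linear memory. It is natural to expect that a head inherits this limit from its value-output matrix. A head, however, has some influence over the inputs that this matrix receives. It can attend to positions that are unusually easy to decode, provided that the query-key matrix can single them out. Capacity then depends on a joint, nonconvex choice of two matrices and the attended positions.

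We solve this problem in the architecture and random model of the source paper.

- **A sharp law.** For every fixed number of attended positions and every polynomial number of admissible positions, we find the capacity with its leading constant (Theorem 4). The source problem is the case of one admissible position, where we obtain the missing upper bound.
- **Storage beyond the linear threshold.** A head that may choose among polynomially many positions of its sequence, with all non-query positions admissible, stores strictly more than an optimal linear memory. This holds even if it attends to only one position.
- **A larger order.** With all non-query positions admissible and $S$ growing polynomially, a head stores $\Omega(d^2\log\log d/\log d)$ associations (Theorem 5).

The last two results keep every sequence and every prescribed output, and let the head decide where to attend. The first result shows that this freedom is necessary for the gains.

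## 2 Related Work

**Memorization capacity of attention.** The source paper is the closest work on our model. Mahdavi et al. (2024), Dana et al. (2024) and Nichani et al. (2025) give memorization results for attention layers under different assumptions on the data and embeddings.

**Sharp thresholds for linear memories.** Barnfield et al. (2026) treat Gaussian pairs with $N=T$. Giorlandino et al. (2026) prove the same threshold when each input has its own competitors, and also treat rank constraints. With a designated position, hard attention and $S=N=T$, these two problems correspond to the two stages of the head, so the constant in that special case is the one their results suggest. Lee et al. (2026) show that overloading a linear memory by a constant factor does not increase the number of facts it can recall, to leading order. Our problem requires the exponentially small probability that each stage succeeds *above* its threshold. It also requires a proof that one choice of positions makes both rare events happen together.

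**High-dimensional probability toolkit.** Lemma 6 is a Gaussian version of the multivariate covering lemma of information theory (El Gamal & van der Meulen, 1981; Noorzad et al., 2015; Liu et al., 2019), with a growing number of codebooks. Strengthening a second moment bound by concentration is an idea of Frieze (1990). Correcting an outer-product memory on reserved coordinates is the repair method of Barnfield et al. (2026), which we iterate. Conditioning on leading singular directions to control competing scores also appears in the converse of Lee et al. (2026).

## 3 Preliminaries

We write $d=d_h$ and $L=\log d$. The Euclidean norm is $|v|$, and $\bar v=v/|v|$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. "With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$. Constants $c,C$ may depend on fixed parameters, and inequalities are asserted for large $d$.

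We use the following standard facts (Vershynin, 2018).

- A $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its median by $y$, or falls below it by $y$, with probability at most $e^{-y^2/(2\Lambda^2)}$ each.
- For independent standard Gaussians, $\Pr(|\sum_i w_i(g_i^2-1)|\ge y)\le2\exp(-c\min\{y^2/|w|^2,\,y/\|w\|_\infty\})$ (Bernstein's inequality).
- The sample covariance of $m\ge d$ standard Gaussian vectors in $\mathbb R^d$ is w.h.p. within $C\sqrt{d/m}$ of the identity.
- Increasing the correlations of unit-variance centered Gaussians increases $\Pr(\max_i g_i\le y)$ (Slepian's inequality).
- A subset of a ball of polynomial radius in $\mathbb R^m$ has a $d^{-C}$-net of size $e^{O(mL)}$.

## 4 Problem Formulation

**Stored Sequences:** Let $x_s^t$ for $t\in[T]$, $s\in[S]$, and $u_j$ for $j\in[N]$, be independent standard Gaussian vectors in $\mathbb R^d$. The head sees only the normalized vectors $\bar x_s^t$ and $\bar u_j$, which are independent and uniform on the sphere. W.h.p. all the Gaussian norms are $\sqrt d\,(1+O(d^{-1/3}))$. The query is $q_t=x_S^t$.

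**Distinct Target Tokens:** As in the source paper, the prescribed outputs are distinct. Thus $N\ge T$, and we relabel the vocabulary so that sequence $t$ must output token $t$.

**Attention Output:** A head is any pair $W_{QK},W_{OV}\in\mathbb R^{d\times d}$. It computes
$$\alpha_s^t=\frac{\exp(\bar q_t^\top W_{QK}\bar x_s^t)}{\sum_{s'=1}^S\exp(\bar q_t^\top W_{QK}\bar x_{s'}^t)},\qquad z^t=W_{OV}\sum_{s=1}^S\alpha_s^t\bar x_s^t .$$

**Admissible Positions:** Fix sets $J_t\subseteq[S-1]$ of size $K\ge k$. A *selection* $\sigma$ consists of a $k$-element set $\sigma_t\subseteq J_t$ for each $t$. The head *$(k,\epsilon)$-stores* the data with selection $\sigma$ if, for every $t$,
$$\min_{s\in\sigma_t}\alpha_s^t>\max_{s\notin\sigma_t}\alpha_s^t,\qquad\sum_{s\in\sigma_t}\alpha_s^t\ge1-\epsilon,\tag{R}$$
$$\langle\bar u_t,z^t\rangle>\langle\bar u_j,z^t\rangle\quad\text{for all }j\ne t.\tag{D}$$
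For $K=k=1$ and $\epsilon<1/2$, this is exactly the objective of the source paper.

**Scaling:** Unless stated otherwise, $k$ is fixed and, for finite constants $\nu_S,\nu_N,\nu_K\ge0$ and $\lambda,c_0>0$,
$$\frac{\log S}{L}\to\nu_S,\quad\frac{\log N}{L}\to\nu_N,\quad\frac{\log K}{L}\to\nu_K,\quad\frac{2TL}{d^2}\to\lambda,\quad\epsilon=d^{-c_0}.\tag{1}$$
Necessarily $\nu_N\ge2$ and $\nu_K\le\nu_S$. The source theorem also uses a polynomially small tolerance: it requires $\epsilon<1/(4\kappa)$, where its normalizer $\kappa$ has order at least $\sqrt{T/d}$.

## 5 Our Approach

We compare the number of selections with the probability that a given selection can be both retrieved and decoded. Each stage turns out to be governed by the upper tail of a chi-square variable with $d^2$ degrees of freedom. The relevant function is
$$\varphi(x)=\sup_{0\le\theta<1}\{\theta x+\log(1-\theta)\}=(x-1-\log x)\mathbf 1_{x>1}.\tag{2}$$

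### 5.1 Objective

We show that the critical load is
$$\lambda_k=\max\{\lambda\ge0:\ \varphi(k\nu_S\lambda)+\varphi(\nu_N\lambda)\le k\nu_K\lambda\}.\tag{3}$$
The left side minus the right side is convex, vanishes at zero and tends to infinity. If $\nu_K>0$, it is negative on $(0,\lambda_k)$. If $\nu_K=0$, then $\lambda_k=1/\max\{k\nu_S,\nu_N\}$.

### 5.2 Joint Construction of Retrieval and Decoding

We first plant a selection whose representations are correlated with both the queries and the target unembeddings. Outer-product matrices nearly store such data. A covering argument transfers this conclusion to independent data, and a few reserved blocks of coordinates correct the remaining errors. The statement allows $k$ to grow and does not assume (1).

**Proposition 1 (Sufficient condition).** *Let $S,N\le d^{C}$, $k\le L^{0.02}$ and $n=kT\in[d^2L^{-2},\,d^2L^{-0.96}]$. Put $\eta=L^{-0.04}$, $d_1=\lfloor\eta d\rfloor$, $d_0=d-12d_1$, and*
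$$\xi_1=\max\Big\{1,(1+\eta)^2\frac{2n\log S}{d_0^2}\Big\},\qquad\xi_2=\max\Big\{1,(1+\eta)^2\frac{2T\log N}{d_0^2}\Big\}.$$
*Suppose that*
$$\tfrac12d_0^2\,\big(\varphi(\xi_1)+\varphi(\xi_2)\big)\le n\log\lfloor K/k\rfloor.\tag{4}$$
*Then w.h.p. some head $(k,e^{-L^{1.01}})$-stores the data. If $k=1$, every positive tolerance is attainable.*

### 5.3 Retrieval based Constraint on T

Call a head *invertible* if both its matrices are invertible. A small perturbation reduces the converse to this case.

**Proposition 2 (Cost of retrieval).** *Assume (1) and fix $\delta>0$. There are events $\mathcal R_\sigma$, determined by the representations, with*
$$\Pr(\mathcal R_\sigma)\le\exp\big(-\tfrac12d^2(\varphi(k\nu_S\lambda)-\delta)\big),$$
*such that the following holds w.h.p. for all $\sigma$ simultaneously. If an invertible head $(k,\epsilon)$-stores the data with selection $\sigma$, then $\mathcal R_\sigma$ occurs.*

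## 6 Decoder based Constraint

The decoder is harder to control. All sequences share the competing tokens, $W_{OV}$ may be arbitrarily ill-conditioned, and the attention weights may cancel its leading singular directions. The next bound covers all these possibilities. It is conditional on the representations, so it can be multiplied by the retrieval bound.

**Proposition 3 (Cost of decoding).** *Assume (1) and fix $\delta>0$. There are events $\mathcal D_\sigma$ with*
$$\Pr\big(\mathcal D_\sigma\mid(x_s^t)_{s,t}\big)\le\exp\big(-\tfrac12d^2(\varphi(\nu_N\lambda)-\delta)\big),$$
*such that the following holds w.h.p. for all $\sigma$ simultaneously. If an invertible head $(k,\epsilon)$-stores the data with selection $\sigma$, then $\mathcal D_\sigma$ occurs.*

The three propositions give our main results.

**Theorem 4 (Sharp memorization threshold).** *Assume (1).*

1. *If $\lambda<\lambda_k$, then w.h.p. some head $(k,\epsilon)$-stores all $T$ associations.*
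2. *If $\lambda>\lambda_k$, then w.h.p. no head does.*

*For $k=1$, both statements also hold for every smaller positive tolerance. In particular, the problem of the source paper has its threshold at $T\sim d^2/(2\log\max\{S,N\})$.*

**Theorem 5 (Beyond quadratic over logarithmic capacity).** *Let $d^c\le S\le d^C$, $T\le N\le d^C$ and $J_t=[S-1]$. If*
$$T\le\frac{d^2\log\log d}{101\log N},$$
*then w.h.p. a single head outputs the prescribed token on all $T$ sequences. It can do so with all but $e^{-L^{1.01}}$ of its attention on $\lfloor L^{0.02}\rfloor$ positions of each sequence.*

Appendices A, B and C prove the propositions, and Appendix D proves the theorems.

## 7 Numerical Values of the Threshold

The number $g=\nu_N\lambda_k$ is the capacity in units of $d^2/(2\log N)$. For $N=T$, this unit is the capacity of an optimal linear memory. When $J_t=[S-1]$ and $\varrho=k\nu_S/\nu_N>0$, equation (3) becomes $\varphi(\varrho g)+\varphi(g)=\varrho g$. Since $\varphi(\varrho)<\varrho$, we always have $g>1$. If $\varrho g\ge1$, the equation simplifies to
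$$g=2+\log\varrho+2\log g .$$

**Table 1:** Limiting capacity relative to the optimal linear memory, for $N=T$. The entries are evaluations of (3).

| Admissible positions | $k$ | $S$ | $g$ |
|---|---|---|---|
| One designated position | 1 | at most $N$ | 1 |
| All non-query positions | 1 | $d$ | 4.16 |
| All non-query positions | 1 | $d^2$ | 5.36 |
| All non-query positions | 2 | $d^2$ | 6.41 |
| All non-query positions | large | $d^2$ | $\sim\log k$ |

## 8 Conclusion

The capacity of a sparsely attending head is set by a balance between the entropy of its selections and two large deviation costs, one for each matrix. The order found in the source paper is optimal for designated positions, and is exceeded when the head chooses a growing number of positions.

Our results are asymptotic, with slowly vanishing error terms, and the construction is not an efficient algorithm. The converse assumes fixed $k$ and polynomially small tolerance. We do not prove a matching upper bound for Theorem 5.

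## REFERENCES

Anonymous. A probabilistic account of associative memory of a single attention head. Under review at ICLR, 2027.

N. Barnfield, J. Kim, E. Nichani, J. D. Lee, and Y. M. Lu. Sharp capacity thresholds in linear associative memory: From top-1 retrieval to tail-average learning. arXiv:2605.05189, 2026.

L. Dana, M. S. Pydi, and Y. Chevaleyre. Memorization in attention-only transformers. arXiv:2411.10115, 2024.

A. El Gamal and E. C. van der Meulen. A proof of Marton's coding theorem for the discrete memoryless broadcast channel. *IEEE Transactions on Information Theory*, 27, 1981.

A. M. Frieze. On the independence number of random graphs. *Discrete Mathematics*, 81, 1990.

A. Giorlandino, S. Goldt, and A. Maillard. Factual recall in linear associative memories: sharp asymptotics and mechanistic insights. arXiv:2605.10795, 2026.

H. Lee, A. P. Iman, and C. W. Ahn. Above the critical load: Maximizing factual recall in a saturated linear associative memory. arXiv:2612.00075, 2026.

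J. Liu, M. H. Yassaee, and S. Verdú. Sharp bounds for mutual covering. arXiv:1901.00179, 2019.

S. Mahdavi, R. Liao, and C. Thrampoulidis. Memorization capacity of multi-head attention in transformers. In *ICLR*, 2024.

E. Nichani, J. D. Lee, and A. Bietti. Understanding factual recall in transformers via associative memories. In *ICLR*, 2025.

P. Noorzad, M. Effros, and M. Langberg. The multivariate covering lemma and its converse. arXiv:1508.03349, 2015.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Construction: Proof of Proposition 1

Split the coordinates into a main block of dimension $d_0$ and twelve reserved blocks of dimension $d_1$. In A.1 and A.2, all vectors are restricted to the main block. We call $x_s^t$ a *key* if $s<S$. The symbol $\vartheta$ denotes any quantity that is uniformly $O(d^{-1/4})$. Note that $\xi_1,\xi_2\le CL^{0.04}$.

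### A.1 Planting a Selection

Choose $k$ disjoint *bags* of size $K_0=\lfloor K/k\rfloor$ in each $J_t$. Index all the bags by $i\in[n]$, and let $t(i)$ be the sequence containing bag $i$. In this appendix, selections take one position from each bag. Let $X_\sigma\in\mathbb R^{n\times d_0}$ have the selected keys as rows.

Let $F=[Q\ V]\in\mathbb R^{n\times2d_0}$ have rows $f_i=(q_{t(i)},u_{t(i)})$. W.h.p.,
$$\|F^\top F/n-\mathrm{Id}\|\le d^{-1/3},\qquad\frac{|q_t|^2}{d_0}=1+O(d^{-1/3}),\qquad\frac{\langle u_j,u_{j'}\rangle}{d_0}=\mathbf 1_{j=j'}+O(d^{-1/3})\tag{5}$$
for all indices. Condition on queries and unembeddings satisfying (5). Set
$$\Lambda=\operatorname{diag}\big((\xi_1-1)\mathrm{Id},(\xi_2-1)\mathrm{Id}\big),\qquad\Theta=F\Lambda F^\top/n,\qquad\Delta=d^2L^{-0.4}.$$
Under the *planted law* $\Pr_*$, the selection $\sigma$ is uniform, the columns of $X_\sigma$ are independent $\mathcal N(0,\mathrm{Id}+\Theta)$ vectors, and all other keys are independent standard Gaussians.

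**Lemma 6 (Covering).** *If an event $\mathcal A$ depending only on the keys has $\Pr_*(\mathcal A)\ge1/2$, then $\Pr(\mathcal A)\ge e^{-2\Delta}$.*

*Proof.* For $I\subseteq[n]$, let $p_I$ be the density of the planted rows indexed by $I$, relative to the standard Gaussian law. The principal submatrix $\Theta_{II}$ has at most $2d_0$ nonzero eigenvalues $\mu_a$, each at most $CL^{0.04}$. Under the planted law, $\log p_I$ is distributed as
$$\frac12\sum_a\sum_{l=1}^{d_0}\big(\mu_ag_{a,l}^2-\log(1+\mu_a)\big),\tag{6}$$
with independent standard Gaussians $g_{a,l}$. Its mean is $\frac{d_0}2\operatorname{tr}\psi(\Theta_{II})$, where $\psi(v)=v-\log(1+v)$.

Apply Jensen's inequality $\psi(w^\top\Theta w)\le w^\top\psi(\Theta)w$ to an orthonormal eigenbasis of $\Theta_{II}$, padded with zeros. This gives
$$\operatorname{tr}\psi(\Theta_{II})\le\sum_{i\in I}\psi(\Theta)_{ii}.$$
To compute the diagonal, write $\psi(v)=v\psi_0(v)$ with $\psi_0(v)=1-\int_0^1(1+yv)^{-1}dy$, and put $Y=F\Lambda^{1/2}/\sqrt n$. Then $\psi(\Theta)=Y\psi_0(Y^\top Y)Y^\top$. The resolvent identity gives
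$$\|\psi_0(Y^\top Y)-\psi_0(\Lambda)\|\le\|Y^\top Y-\Lambda\|\le Ld^{-1/3}.$$
Hence $\psi(\Theta)_{ii}=\frac{d_0}n(\varphi(\xi_1)+\varphi(\xi_2)+\vartheta)$. By (4), the mean of (6) is at most $|I|\log K_0+O(d^{7/4})$.

By Bernstein's inequality, (6) exceeds its mean by $\Delta/2$ with probability at most $2\exp(-cd^2L^{-0.88})$. This is $o(2^{-n})$. Therefore, under the planted law, $X_\sigma$ lies w.h.p. in
$$\mathcal T=\{X:\ p_I(X)\le K_0^{|I|}e^\Delta\text{ for every }I\subseteq[n]\}.$$

Under the original law, define
$$Z=K_0^{-n}\sum_\sigma p_{[n]}(X_\sigma)\mathbf 1_{\mathcal T}(X_\sigma).$$
Then $\mathbb E[Z\mathbf 1_{\mathcal A}]=\Pr_*(\mathcal A,\ X_\sigma\in\mathcal T)\ge1/4$. Suppose $\sigma$ and $\sigma'$ agree exactly on $I$. Integrating out the other rows of $X_{\sigma'}$ gives
$$\mathbb E\big[p_{[n]}(X_\sigma)\mathbf 1_{\mathcal T}(X_\sigma)p_{[n]}(X_{\sigma'})\big]=\mathbb E\big[p_{[n]}(X_\sigma)\mathbf 1_{\mathcal T}(X_\sigma)p_I(X_\sigma)\big]\le K_0^{|I|}e^\Delta.$$
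Such pairs make up at most a fraction $K_0^{-|I|}$ of all pairs. Thus $\mathbb EZ^2\le2^ne^\Delta$. By Cauchy–Schwarz, $\Pr(\mathcal A)\ge2^{-n-4}e^{-\Delta}\ge e^{-2\Delta}$. ∎

### A.2 Approximate Storage on the Main Block

Define the score levels
$$h_1=d_0\sqrt{\xi_1/n},\qquad h_2=d_0\sqrt{\xi_2/T},\qquad h_i'=h_i/(1+\eta).$$
They satisfy
$$h_1'\ge\sqrt{2\log S},\qquad h_2'\ge\sqrt{2\log N},\qquad h_i-h_i'\ge cL^{0.44},\qquad h_i\le L^2.\tag{7}$$
Let $\mathcal W$ be the set of pairs $(A,B)$ such that $|A^\top q_t|\le2$, $|q_t^\top Aq_t|\le L$ and $|B^\top u_j|\le2$ for all $t,j$. This set is nonempty, compact by (5), and independent of the keys.

Given $\sigma_t$, put $m_t=k^{-1/2}\sum_{s\in\sigma_t}x_s^t$. The *defect* of sequence $t$ is the smallest $e\ge0$ such that
$$\begin{aligned}
&|q_t^\top Ax_s^t-h_1|\le e\quad(s\in\sigma_t),&\qquad&q_t^\top Ax_s^t\le h_1'+e\quad(s\in[S-1]\setminus\sigma_t),\\
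&u_t^\top Bm_t\ge h_2-e,&&u_j^\top Bm_t\le h_2'+e\quad(j\ne t),\\
&|u_j^\top Bx_s^t|\le L^3+e\quad(j\in[N],\ s\in\sigma_t).
\end{aligned}\tag{8}$$
Let $e_t(A,B)$ be the minimum defect over $\sigma_t$, and put $\mathcal E=\min_{\mathcal W}(\sum_te_t^2)^{1/2}$.

**Lemma 7 (Small defects).** *W.h.p., $\mathcal E\le6dL^{-0.2}$, and a minimizing pair has $\max_te_t\le2L^2$.*

*Proof.* Under the planted law, take
$$A=\frac{Q^\top X_\sigma}{d_0\sqrt{n\xi_1}},\qquad B=\frac{V^\top X_\sigma}{d_0\sqrt{n\xi_2}}.$$
By (5), with errors in operator norm,
$$F^\top(\mathrm{Id}+\Theta)=\big(\mathrm{Id}+\Lambda+O(Ld^{-1/3})\big)F^\top,\qquad\tfrac1nF^\top(\mathrm{Id}+\Theta)F=\mathrm{Id}+\Lambda+O(Ld^{-1/3}).\tag{9}$$
Thus each $A^\top q_t$ and each $B^\top u_j$ has independent centered Gaussian coordinates of variance $(1+\vartheta)/d_0$. In particular, $(A,B)\in\mathcal W$ w.h.p. Also $\Theta_{ii'}=O(Ld/n)$, so each key and each $m_t$ has independent coordinates of variance $1+O(d^{-1/3})$. W.h.p. all of these vectors have squared norm $d_0(1+O(d^{-1/3}))$. Call this last event $\mathcal N_0$.

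Every score in (8) has the form $\langle v,w\rangle$, where $v$ is $A^\top q_t$ or $B^\top u_j$, and $w$ is a key or $m_t$. The coordinate pairs $(v_l,w_l)$ are i.i.d. Gaussian pairs. By (5) and (9), the mean $\mu$ of the score equals, up to $\vartheta$:

- $h_1$ for a selected query-key score, and $0$ for an unselected one;
- $h_2\mathbf 1_{j=t}$ for $u_j^\top Bm_t$;
- $k^{-1/2}h_2\mathbf 1_{j=t}$ for $u_j^\top Bx_s^t$ with $s\in\sigma_t$.

Conditionally on a $w$ of the stated norm, Gaussian regression shows that the score is Gaussian with mean $\mu+\vartheta$ and variance at most $1+\vartheta$. A union bound using (7) gives
$$\Pr\nolimits_*(e_t>1+y,\ \mathcal N_0)\le Cke^{-y^2/4}\qquad(y\ge0).$$
Hence $\mathbb E_*[\mathbf 1_{\mathcal N_0}\sum_te_t^2]\le Cn=o(\Delta)$, and $\mathcal E\le\sqrt\Delta$ w.h.p. under the planted law.

By Lemma 6, $\Pr(\mathcal E\le\sqrt\Delta)\ge e^{-2\Delta}$. For a pair in $\mathcal W$, each $e_t$ is a $2$-Lipschitz function of the keys of sequence $t$. So $\mathcal E$ is a $2$-Lipschitz function of all the keys. Gaussian concentration shows that its median is at most $5\sqrt\Delta$, and then that $\mathcal E\le6\sqrt\Delta$ w.h.p.

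For the second claim, let $(A,B)$ be a minimizer, and let $(A^{(t)},B^{(t)})$ minimize the sum with term $t$ omitted. Comparing the two optimality conditions gives
$$e_t(A,B)\le e_t(A^{(t)},B^{(t)}).$$
The pair on the right can be chosen independently of the keys of sequence $t$. For a fixed $\sigma_t$, its scores are then centered Gaussians of variance at most $4$. A union bound makes the right side at most $\max\{h_1,h_2\}+C\sqrt L\le2L^2$ for all $t$, w.h.p. ∎

### A.3 Repair on the Reserved Blocks

In the next lemma, all vectors are restricted to one reserved block. The family $(v_j)$ is either the queries or the unembeddings, and $x_i$ is the selected key of bag $i$.

**Lemma 8 (One repair).** *Fix a selection and $b\in\mathbb R^n$ independently of the block. Put $R(b)=d_1^{-2}\sum_ib_iv_{t(i)}x_i^\top$ and*
$$\gamma=C\sqrt L\,|b|/d_1+d^{-1/3}\|b\|_\infty.$$
*Then w.h.p.:*

1. *The residuals $b_i'=b_i-v_{t(i)}^\top R(b)x_i$ satisfy $\|b'\|_\infty\le\gamma$ and $|b'|\le L^{-0.4}|b|$.*
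2. *Every other score $v_j^\top R(b)x$, with $x$ a key, has absolute value at most $\gamma$. So does every $v_j^\top R(b)v_j$.*

*Proof.* Fix $j$, and let $x$ be a key or $v_j$. If $x=x_i$, term $i$ contributes $b_i(\mathbf 1_{j=t(i)}+O(\sqrt{L/d_1}))$, uniformly w.h.p. Conditionally on $x$ and the family $(v_j)$, the remaining terms sum to a centered Gaussian of variance at most
$$d_1^{-4}|x|^2\sum_ib_i^2\langle v_j,v_{t(i)}\rangle^2 .$$
In this sum, the terms with $t(i)=j$ contribute at most $Ckd_1^2\|b\|_\infty^2$. By Bernstein's inequality conditional on $v_j$, the others contribute at most $Cd_1(|b|^2+kL\|b\|_\infty^2)$, for all $j$ w.h.p. The variance is therefore at most $C|b|^2/d_1^2+Ck\|b\|_\infty^2/d_1$. A union bound over polynomially many scores proves all the bounds by $\gamma$.

Taking expectations in the same decomposition gives
$$\mathbb E(b_i')^2\le C|b|^2/d_1^2+Cd_1^{-1}\sum_{i':\,t(i')=t(i)}b_{i'}^2.$$
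Thus $\mathbb E|b'|^2\le C(n/d_1^2+k/d_1)|b|^2\le CL^{-0.88}|b|^2$. Markov's inequality finishes the proof. ∎

Take the pair from Lemma 7 and a selection attaining its defects.

**Query-Key Matrix:** On the first reserved block, apply Lemma 8 to the queries with
$$b_i=h_1+e_{t(i)}-q_{t(i)}^\top Ax_i\in[0,2e_{t(i)}],$$
where the score is computed on the main block. Then $|b|\le CdL^{-0.19}$ and $\|b\|_\infty\le4L^2$. On each later block, apply the lemma to the residual from the preceding block. In round $r$ we have $\gamma\le CL^{0.35-0.4(r-1)}$.

Let $A_*$ be the resulting block-diagonal matrix minus $(4L/d)\mathrm{Id}$. Before the subtraction, each query's score with itself is at most $2L$. The subtraction makes it negative and changes the key scores by $\vartheta$. For the full vectors, we obtain
$$\begin{aligned}q_t^\top A_*x_s^t&=h_1+e_t+O(L^{-4})&&(s\in\sigma_t),\\ q_t^\top A_*x_s^t&\le h_1'+e_t+CL^{0.35}&&(s\in[S]\setminus\sigma_t).\end{aligned}\tag{10}$$

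**Value-Output Matrix:** Apply Lemma 8 once to the unembeddings with $b_i=2e_{t(i)}/\sqrt k$, and put zero on the remaining blocks. For the full vectors, the resulting matrix $B_*$ satisfies
$$(u_t-u_j)^\top B_*m_t\ge h_2-h_2'-CL^{0.35}\ge cL^{0.44}\qquad(j\ne t).\tag{11}$$
Moreover, $|u_j^\top B_*x_s^t|\le2L^3$ for selected positions, and all other such scores are polynomially bounded.

### A.4 Choice of the Attention Scale

Set $W_{QK}=\beta dA_*$ with $\beta=L^{0.6}$, and $W_{OV}=B_*$. The attention logits are the scores in (10) multiplied by $\beta(1+O(d^{-1/3}))$. By (7), the mass outside $\sigma_t$ is at most $S\exp(-cL^{1.04})\le e^{-L^{1.01}}$. On $\sigma_t$, we have $\alpha_s^t=(1+O(L^{-3.4}))/k$. This proves (R).

The bounds following (11) now give
$$d\sqrt k\,\langle\bar u_j,z^t\rangle=u_j^\top B_*m_t+o(1)$$
uniformly in $t,j$. Thus (11) proves (D). When $k=1$, no weights have to be equalized, and increasing $\beta$ attains any positive tolerance. ∎

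## B Retrieval: Proof of Proposition 2

From now on we assume (1), so $T\asymp d^2/L$. "Most sequences" means all but $O(TL^{-1/3})$, and "most tokens" means all but $O(d^2/L^2)$. The exceptional sets may depend on the weights. It suffices to prove Propositions 2 and 3 with $O(\delta)$ in place of $\delta$, for small $\delta$.

### B.1 Two Tools

**Lemma 9 (Uniformity).** *For each parameter $\pi$ in a finite set $\Pi$, let $E_1(\pi),\dots,E_m(\pi)$ be events adapted to a filtration, each with conditional probability at most $p$ given the past. Suppose that either*

*(a) $\log|\Pi|=O(d^2L)$, $m\le d^C$ and $p\le e^{-L^3}$; or*

*(b) $\log|\Pi|=O(T)$, $m=T$ and $p\le1/d$.*

*Then w.h.p., for every $\pi$, at most $O(d^2/L^2)$ of the events occur.*

*Proof.* The probability that at least $r$ events occur for some $\pi$ is at most $|\Pi|\binom mrp^r$. Take $r=\lceil C'd^2/L^2\rceil$ with $C'$ large. Bound the binomial coefficient by $m^r$ in (a) and by $2^T$ in (b). ∎

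**Lemma 10 (Projection bound).** *Fix vectors $m_t\in\mathbb R^d$ and numbers $\tau_t\ge0$ for $t\in I$. Let $g_t$ be independent standard Gaussian vectors in a fixed subspace of $\mathbb R^d$. For $0\le\theta<1$, the probability that some linear map $W$ into that subspace satisfies*
$$|Wm_t|\le1,\qquad\langle g_t,Wm_t\rangle\ge\tau_t\qquad\text{whenever }\tau_t>0$$
*is at most $(1-\theta)^{-d^2/2}\exp(-\frac\theta2\sum_t\tau_t^2)$.*

*Proof.* As $W$ varies, $w=(\tau_tWm_t)_{t\in I}$ ranges over a fixed space of dimension at most $d^2$. The conditions imply $|w|\le|\tau|$ and $\langle g,w\rangle\ge|\tau|^2$. So the projection of $g=(g_t)$ onto that space has squared norm at least $|\tau|^2$. Apply the exponential Markov inequality to this chi-square variable. ∎

### B.2 The Retrieval Bound

If $\nu_S=0$, take $\mathcal R_\sigma$ to be the whole space. Otherwise put $A=W_{QK}/\|W_{QK}\|_F$ and $v_t=A^\top q_t$.

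Apply Lemma 9(b) on a $d^{-10}$-net of the sphere. For every unit vector $a$, most sequences have $|\langle q_t,a\rangle|\ge1/(2d)$. Taking $a$ to be the top left singular vector of $A$ gives $d^{-2}\le|v_t|\le2\sqrt d$ for most $t$.

For a fixed $A$, the number of keys with $\langle\bar v_t,x_s^t\rangle\ge\sqrt{2(1-\delta)\log S}$ is binomial with mean at least $d^c$. It is smaller than $k$ with probability at most $e^{-L^3}$. Apply Lemma 9(a) on a $d^{-10}$-net of matrices. By (R), the selected positions have the $k$ largest scores. Since the key norms are nearly equal, most sequences satisfy
$$\langle\bar v_t,g_t\rangle\ge\sqrt{2k(1-2\delta)\log S},\qquad g_t=k^{-1/2}\sum_{s\in\sigma_t}x_s^t.$$

Let $I$ be the set of sequences satisfying these bounds, and round $|v_t|$ up to a power $\rho_t$ of $1+\delta$. The event of Lemma 10 occurs with
$$W=A^\top,\qquad m_t=q_t/\rho_t,\qquad\tau_t=\sqrt{2k(1-2\delta)\log S}/(1+\delta).$$
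Define $\mathcal R_\sigma$ as the union of these events over the $e^{O(T\log L)}=e^{o(d^2)}$ choices of $I$ and $(\rho_t)$. For fixed $\sigma$, the $g_t$ are independent standard Gaussians, independent of the queries. Lemma 10, optimized using (2), gives the required bound. ∎

## C Decoding: Proof of Proposition 3

Set
$$r_0=\lceil L^{1/3}\rceil,\quad r_1=\lceil L^{2/3}\rceil,\quad r_2=\lceil\sqrt d\rceil,\quad\zeta=e^{-\sqrt L},\quad\Gamma=e^{L^{0.7}}.$$
We show that the attention weights and the leading $r_2$ singular directions can be described, accurately enough, by one of $e^{o(d^2)}$ records. We then bound the probability of decoding for each record.

### C.1 Uniform Estimates

The following statements hold w.h.p.

**(U1)** We have $\|\sum_{t\le T}u_tu_t^\top\|\le CT$, and $\max_j\langle u_j,z\rangle\ge\frac12\sqrt L\,|z|$ for every $z$.

The first bound is the sample covariance estimate. For a fixed unit vector, all $N$ scores are below $\sqrt L$ with probability at most $\exp(-cN/\sqrt{dL})$. A net of size $e^{O(dL)}$ gives the second bound.

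**(U2)** For every matrix $Z$, most tokens satisfy $|Z^\top u_j|\le L^2\|Z\|_F$. For most sequences, all positions $s$ and all such tokens satisfy
$$|Zx_s^t|\le L^2\|Z\|_F,\qquad|u_j^\top Zx_s^t|\le L^4\|Z\|_F.$$

For a fixed $Z$, each bound, even with a constant factor to spare, fails with probability at most $e^{-cL^4}$. For the last bound we condition on the unembeddings. Apply Lemma 9(a) on a $d^{-10}$-net of $\{\|Z\|_F=1\}$.

**(U3)** For every orthogonal projection $P$ of rank $r_0$, most sequences satisfy $|P\sum_sp_sx_s^t|\ge e^{-CL^{2/3}}$ for every probability vector $p$ supported on $k$ positions.

Some $p_s$ is at least $1/k$. So the norm is at least $1/k$ times the distance from $Px_s^t$ to the span of the other $k-1$ projected vectors. For fixed $P$, this distance is at most $y$ with probability at most $(Cy)^{r_0-k+1}$. Take $y=e^{-C'L^{2/3}}$, sum over the at most $kS^k$ choices, and apply Lemma 9(b) on a net of size $e^{O(dr_0L)}$.

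### C.2 Operator Norm Control

Suppose an invertible head stores the data with selection $\sigma$. Write its singular value decomposition as $W=W_{OV}=\sum_i\omega_ia_ib_i^\top$, with $\omega_i$ decreasing. Let $W_{>r}$ be the sum over $i>r$. Rescale $W$ so that $\|W_{>r_1}\|_F=1$.

After multiplying $z^t$ by a positive number, we may write $z^t=W\sum_sp_s^tx_s^t$. Here $p^t_s\propto\alpha_s^t/|x_s^t|$ is a probability vector with mass at most $2\epsilon$ outside $\sigma_t$.

Let $E$ project onto $a_1,\dots,a_{r_1}$. By (U1), $\sum_t|Eu_t|^2\le CTr_1$, so $|Eu_t|\le\sqrt L/8$ for most $t$. For most $t$, (D), (U1) and (U2) now give
$$(1-o(1))\tfrac12\sqrt L\,|z^t|\le\langle u_t,z^t\rangle\le\tfrac18\sqrt L\,|z^t|+L^4.$$
Thus $|z^t|\le L^4$.

Let $P$ project onto $b_1,\dots,b_{r_0}$. Use (U3) for the selected positions and (U2) for the others. For most $t$,
$$|z^t|\ge\omega_{r_0}\Big|P\sum_sp_s^tx_s^t\Big|\ge\omega_{r_0}\big(\tfrac12e^{-CL^{2/3}}-2\epsilon L^2\sqrt{r_0}\big).$$
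Hence $\omega_{r_0}\le e^{C'L^{2/3}}$. We have shown that
$$|z^t|\le L^4\ \text{ for most }t,\qquad\|W_{>r_0}\|_F\le1+\sqrt{r_1}\,\omega_{r_0}\le\Gamma.\tag{12}$$
The normalization also gives $\|W_{>r_2}\|\le(r_2-r_1)^{-1/2}\le2d^{-1/4}$.

### C.3 Discretization

Make the following approximations, using deterministic nets.

- Replace the frames $(a_i)_{i\le r_2}$ and $(b_i)_{i\le r_2}$ by orthonormal frames $(\tilde a_i)$ and $(\tilde b_i)$ from a $d^{-20}$-net.
- For $r_0<i\le r_2$, round $\omega_i$ down to a multiple $\tilde\omega_i$ of $d^{-20}$. Put $M=\sum_{r_0<i\le r_2}\tilde\omega_i\tilde a_i\tilde b_i^\top$.
- Approximate $W_{>r_2}$ in a $d^{-20}$-net of the Frobenius unit ball. Project its columns off $(\tilde a_i)$ and its rows off $(\tilde b_i)$, and call the result $H$. Then $\|W_{>r_0}-M-H\|_F\le d^{-15}$.
- Replace $p^t$ by a nearest probability vector $\tilde p^t$ on $\sigma_t$ whose entries are multiples of $1/\lceil e^{L^{0.8}}\rceil$. Put $m_t=\sum_s\tilde p_s^tx_s^t$. Note that $|\tilde p^t|\ge k^{-1/2}$.
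- For $i\le r_0$, round $\langle a_i,z^t\rangle$ to a multiple $w_i^t$ of $\zeta$. Put $\ell_t=\sum_{i\le r_0}w_i^t\tilde a_i+Mm_t$.

Apply (U2) to $W_{>r_0}$, to $H$, and to the projection onto $a_1,\dots,a_{r_0}$. Let $G$ be the set of tokens satisfying its first bound for all three matrices. For most $t$ and every $j\in G$,
$$|\langle u_j,z^t-\ell_t-Hm_t\rangle|\le L^2r_0\zeta+C\Gamma L^4(e^{-L^{0.8}}+\epsilon)+d^{-10}\le L^3\zeta/4.$$
Similarly, $|z^t-\ell_t-Hm_t|=o(1)$. Also $|\langle u_j,z^t\rangle|\le L^7+\Gamma L^4$, so the differences between the norms $|u_j|$ affect (D) only by $o(\zeta)$. Therefore
$$\langle u_t,\ell_t+Hm_t\rangle\ge\langle u_j,\ell_t+Hm_t\rangle-L^3\zeta\qquad(t\in I,\ j\in G),\tag{13}$$
where $I\subseteq G\cap[T]$ contains most sequences. Below we shrink $I$ and $G$ a bounded number of times, always keeping $I\subseteq G$.

A *record* consists of the final sets $I$ and $G$, the two frames, the $\tilde\omega_i$, and $(\tilde p^t,w^t)_{t\in I}$. It does not include $H$. By (12), for a given $\sigma$ the logarithm of the number of records is
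$$O\big(T+d^2/L+d^{3/2}L+TL^{0.8}+Tr_0\sqrt L\big)=o(d^2).\tag{14}$$
The selection, the record and the representations determine every $m_t$ and $\ell_t$, without reference to the unembeddings. For a single sequence, there are only polynomially many choices of $(\sigma_t,\tilde p^t,w^t)$.

Fix $\theta\in[0,1)$ attaining the supremum in (2) at $x=\nu_N\lambda$. We will use that the number of injections $I\to G$ is at least $(|G|/e)^{|I|}$.

### C.4 The Case $\|H\|_F\ge\sqrt\zeta$

Put $H_0=H/\|H\|_F$ and $v_j=H_0^\top u_j$. Then $\|H_0\|\le d^{-1/5}$.

**Nearly Orthogonal Competitors:** For a fixed $H_0$ of this kind, the $v_j$ are independent Gaussians whose covariance has trace one and norm at most $d^{-2/5}$. Given the earlier tokens, the conditions
$$\big||v_j|-1\big|\le L^{-4},\qquad|\langle v_j,\bar v_{j'}\rangle|\le L^{-4}/2\quad(j'<j)\tag{15}$$
fail with probability at most $e^{-L^3}$. By Lemma 9(a), we may shrink $G$ so that all its tokens satisfy (15).

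**Required Margins:** Define
$$G_t=\{j\in G:\langle u_j,\ell_t\rangle\ge\langle u_t,\ell_t\rangle\},\qquad n_t=|G_t|,\qquad\tau_t=\sqrt{2\max\{0,\log(n_t/d^\delta)\}}.$$
We claim that w.h.p., uniformly in all the discretized choices, most sequences satisfy
$$|H_0m_t|\le(1+\delta)|\tilde p^t|,\qquad\max_{j\in G_t}\langle v_j,m_t\rangle\ge(\tau_t+1)|\tilde p^t|\ \text{ if }\tau_t>0.\tag{16}$$

To prove this, condition on the unembeddings. Fix the frames, $M$, $H$, a set $G$ satisfying (15), and a choice of $(\sigma_t,\tilde p^t,w^t)$. The vector $m_t/|\tilde p^t|$ is standard Gaussian, so the first bound fails with probability at most $e^{-d^c}$.

The set $G_t$ depends on $m_t$ only through its projection onto $(\tilde b_i)$, and every $v_j$ is orthogonal to that frame. Given this projection, the variables $\langle\bar v_j,m_t\rangle/|\tilde p^t|$ for $j\in G_t$ are standard Gaussians with correlations at most $L^{-4}$. By Slepian's inequality, their maximum stochastically dominates
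$$L^{-2}g_0+\sqrt{1-L^{-4}}\max_{1\le i\le n_t}g_i,$$
where the $g_i$ are independent standard Gaussians. Now $\Pr(g_0<-L^2)\le e^{-L^4/2}$. If $\tau_t>0$, then
$$\Pr\big(\max_ig_i\le\tau_t+3\big)\le\exp\big(-n_t\Pr(g_1>\tau_t+3)\big)\le\exp(-d^{\delta/2}).$$
Summing over the polynomially many choices for sequence $t$ leaves a failure probability below $e^{-L^3}$. The sequences are independent, and there are $e^{O(d^2L)}$ choices of the frames, $M$, $H$ and $G$. Lemma 9(a) proves the claim.

Shrink $I$ so that (16) holds on it. Apply (13) to the maximizing token in (16). Since $L^3\zeta/(\|H\|_F|\tilde p^t|)=o(1)$, we obtain
$$|H_0m_t|\le(1+\delta)|\tilde p^t|,\qquad\langle u_t,H_0m_t\rangle\ge\tau_t|\tilde p^t|\qquad(t\in I,\ \tau_t>0).\tag{17}$$

**Probability for One Record:** Now fix the representations and a record, and let the unembeddings be random. Consider the event that (17) holds for some matrix $H_0$ with range orthogonal to $(\tilde a_i)$. The numbers $n_t$ depend only on the projections of the unembeddings onto $(\tilde a_i)$. Condition on these projections, and apply Lemma 10 in the orthogonal complement. With $\theta'=\theta/(1+\delta)^2$, the event has probability at most
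$$(1-\theta)^{-d^2/2}\,d^{\delta T}\;\mathbb E\prod_{t\in I}n_t^{-\theta'}.$$

Let $n_t(j)$ be the number of tokens of $G$ whose inner product with $\ell_t$ is at least that of token $j$, so that $n_t=n_t(t)$. The unembeddings indexed by $G$ are exchangeable. The expectation is therefore unchanged if $n_t(t)$ is replaced by $n_t(\iota(t))$ for any injection $\iota:I\to G$. Averaging over injections gives
$$\mathbb E\prod_{t\in I}n_t^{-\theta'}\le\Big(\frac e{|G|}\sum_{i=1}^{|G|}i^{-\theta'}\Big)^{|I|}\le\Big(\frac{e\,|G|^{-\theta'}}{1-\theta'}\Big)^{|I|}.$$
Since $|I|\sim T$ and $|G|\sim N$, the probability for this record is at most
$$\exp\Big(-\tfrac12d^2\big(\theta\nu_N\lambda+\log(1-\theta)-O(\delta)\big)\Big).\tag{18}$$

### C.5 The Case $\|H\|_F<\sqrt\zeta$

By (U2), (12) and (13), we may assume that
$$|\ell_t|\le2L^4,\qquad\langle u_t,\ell_t\rangle\ge\langle u_j,\ell_t\rangle-L^5\sqrt\zeta\qquad(t\in I,\ j\in G).\tag{19}$$
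The normalization of $W$ also gives $\sum_{r_1<i\le r_2}\tilde\omega_i^2\ge1/2$.

**Separation of the Outputs:** Put $\rho=\zeta^{1/10}$. Fix an $M$ with this property, a choice of $(\sigma_t,\tilde p^t)$, and a line through the origin. By interlacing of singular values, the squared distance from $Mm_t$ to the line stochastically dominates
$$k^{-1}\sum_{r_0+1<i\le r_2}\tilde\omega_i^2g_i^2.$$
Divide the indices into consecutive blocks of length $r=r_1-r_0-1$, padding the coefficients with zeros. The first block ends at $r_1$, and the smallest coefficient in each block is at least the average in the next. So these smallest coefficients sum to at least $1/(2r)$. The displayed sum is thus at least $1/(2kr)$ times the minimum of at most $r_2$ chi-square variables with $r$ degrees of freedom. It is below $\rho^2$ with probability at most
$$r_2(C\rho)^r\le e^{-cL^{7/6}}.$$

Reveal the sequences in order. Sum this bound over the polynomially many choices for sequence $t$ and for any one earlier sequence. Then apply Lemma 9(b) to the $e^{O(d^{3/2}L)}$ choices of $M$. After shrinking $I$, each $Mm_t$ has norm at least $\rho$ and lies at distance at least $\rho$ from the line through every earlier $Mm_{t'}$.

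The vector $Mm_t$ is the projection of $\ell_t$ onto $(\tilde a_i)_{r_0<i\le r_2}$, so the same bounds hold for the $\ell_t$. By (19), for distinct $t,t'\in I$ and all $j\in G$,
$$1-\langle\bar\ell_t,\bar\ell_{t'}\rangle\ge\frac{\zeta^{0.2}}{8L^8},\qquad\langle u_t,\bar\ell_t\rangle\ge\langle u_j,\bar\ell_t\rangle-L^5\zeta^{0.4}.\tag{20}$$

**Probability for One Record:** Fix the representations and a record, and let $\mathcal B$ be the event (20). Translate $u_t$ by $\bar\ell_t$ for every $t\in I$. In direction $\bar\ell_t$, the score of token $t$ rises by one, and every other score rises by at most $1-\zeta^{0.2}/(8L^8)$. This difference exceeds the slack $L^5\zeta^{0.4}$. The translation therefore maps $\mathcal B$ into the event $\mathcal B'$ that, for every $t\in I$, token $t$ is the unique maximizer of $\langle u_j,\bar\ell_t\rangle$ over $G$.

By exchangeability, $\Pr(\mathcal B')\le(e/|G|)^{|I|}$. The full translation vector $h$ has $|h|^2\le T$. The Gaussian change of measure and Hölder's inequality give
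$$\Pr(\mathcal B)\le\mathbb E\big[\mathbf 1_{\mathcal B'}e^{\langle h,u\rangle-|h|^2/2}\big]\le\Pr(\mathcal B')^\theta\exp\Big(\frac{\theta T}{2(1-\theta)}\Big).$$
Since $T=o(d^2)$, this is again bounded by (18).

### C.6 Combining the Cases

Let $\mathcal D_\sigma$ be the union, over all records, of the events bounded in C.4 and C.5. The uniform estimates above hold on a single event of high probability. On that event, storage by an invertible head with selection $\sigma$ implies $\mathcal D_\sigma$. By (14), (18) and the choice of $\theta$,
$$\Pr\big(\mathcal D_\sigma\mid(x_s^t)\big)\le\exp\big(-\tfrac12d^2(\varphi(\nu_N\lambda)-O(\delta))\big).\qquad∎$$

## D Memorization Theorems

### D.1 Proof of Theorem 4

**Achievability:** Under (1), the parameters of Proposition 1 satisfy its size assumptions, and
$$\xi_1\to\max\{1,k\nu_S\lambda\},\qquad\xi_2\to\max\{1,\nu_N\lambda\},\qquad\frac{2n\log\lfloor K/k\rfloor}{d_0^2}\to k\nu_K\lambda.$$
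Let $\lambda<\lambda_k$. If $\nu_K>0$, the inequality in (3) is strict, so (4) holds for large $d$. If $\nu_K=0$, then eventually $\xi_1=\xi_2=1$, and the left side of (4) is zero. Proposition 1 proves the first assertion, including the claim about smaller tolerances when $k=1$.

**Converse:** If a head $(k,\epsilon)$-stores the data, a sufficiently small invertible perturbation $(k,d^{-c_0/2})$-stores it with the same selection. Apply Propositions 2 and 3 at this tolerance. There are at most $K^{kT}$ selections. Since $\mathcal R_\sigma$ is determined by the representations, the probability of storage is at most
$$o(1)+\sum_\sigma\Pr(\mathcal R_\sigma\cap\mathcal D_\sigma)\le o(1)+\exp\Big(\tfrac12d^2\big[k\nu_K\lambda-\varphi(k\nu_S\lambda)-\varphi(\nu_N\lambda)+2\delta+o(1)\big]\Big).$$
For $\lambda>\lambda_k$ and small $\delta$, the bracket is negative and bounded away from zero. The conclusion for smaller tolerances follows by monotonicity. ∎

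### D.2 Proof of Theorem 5

Take $k=\lfloor L^{0.02}\rfloor$. Adding sequences or competing tokens only makes storage harder, so we may enlarge the instance. If $T<d^2/L^2$, increase $T$ to $\lceil d^2/L^2\rceil$ and increase $N$ to this value if necessary. The assumed bound on $T$ still holds. Now $\log N\ge L$, so $n=kT$ lies in $[d^2L^{-2},\,d^2L^{-0.96}]$.

Put $x=2n\log S/d_0^2$ and $y=2n\log\lfloor(S-1)/k\rfloor/d_0^2$. Condition (4) reads $\varphi(\xi_1)+\varphi(\xi_2)\le y$. We have $x=O(k\log L)$, so
$$(1+\eta)^2x=x+o(1),\qquad y=x-o(1).$$
For $x\ge1$, it follows that
$$y-\varphi(\xi_1)=1+\log x+o(1).\tag{21}$$

If $\xi_2=1$, condition (4) holds. Indeed, either $\xi_1=1$ as well, or $x\ge1-o(1)$ and (21) remains valid.

If $\xi_2>1$, then $T\ge cd^2/L$. Since $S\ge d^c$, this gives $x\ge c'k$. By (21),
$$y-\varphi(\xi_1)\ge0.02\log L-O(1).$$
On the other hand, the bound on $T$ gives $\varphi(\xi_2)\le\xi_2\le(2/101+o(1))\log L$. Since $2/101<0.02$, condition (4) holds for large $d$. Proposition 1 completes the proof. ∎
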